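\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}

\title{\bf Sharp energy estimate for high-index saddle points\\ of the logarithmic Thomson problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained high-index saddle dynamics searches for stationary points by their Morse index. We determine how strongly the index restricts a stationary point of the logarithmic energy of $N$ points on the two-dimensional sphere. Every stationary point of index $k$, degenerate or not, has energy within $O(N+k^2)$ of the global minimum, and the number of its points in any spherical cap is within $O(\sqrt N+k)$ of the uniform value. For every $k$ between a large multiple of $\sqrt N$ and $N/3$, we construct a saddle point of index exactly $k$ that attains both orders. The solution landscape therefore has two sharp thresholds. An upper bound on the index forces an excess energy of $O(N)$ if and only if the bound is $O(\sqrt N)$, and it forces equidistribution if and only if it is $o(N)$.

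\medskip
\noindent{\bf Keywords} Saddle point, Morse index, Solution landscape, Thomson problem, Logarithmic energy

\noindent{\bf MR Subject Classification} 31C20, 58E05, 37N30
\end{abstract}

\section{Introduction}

High-index saddle dynamics \cite{YZZ} computes saddle points of a prescribed Morse index. Downward and upward searches then assemble these points into a solution landscape, whose layers are labeled by the index \cite{YPRL}. A standard test of the constrained dynamics is the Thomson problem of $N$ repelling particles on a sphere, for which the landscapes with $N=5,7,9$ were computed in \cite{YHZ}. Its logarithmic version describes equilibria of point vortices and is the subject of Smale's seventh problem \cite{Sma}. A search for an index-$k$ saddle point carries $k$ directional vectors, so for large $N$ only the lower layers are affordable. One thus needs to know which energies and which configurations can occur in the first $k$ layers.

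The dynamics itself has been studied in detail. Error estimates for a semi-implicit scheme on the sphere were proved in \cite{ZZZ}, convergence of constrained iterations was analyzed in \cite{DS,HG}, and connections between stationary points were studied in \cite{Su}. These works do not describe the saddle points that are found. A relation between index and energy has been observed numerically in liquids \cite{Ang} and proved for random energies on high-dimensional spheres \cite{ABC}. For particles on a sphere, local minima and transition states have been sampled extensively \cite{Cal,Meh}, and the logarithmic energy has no local maxima \cite{Bel}. The quantitative theory mainly concerns global minimizers. Their logarithmic energy is known to order $N$ \cite{RSZ,BS}. Wolff bounded their counting error in caps by $O(N^{2/3})$, see \cite{MM}, and errors of the order of the perimeter were obtained for planar minimizers in \cite{RNS}. Such arguments compare a minimizer with competitors, which gives no information about a saddle point.

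In this work we estimate all stationary points of the logarithmic energy $E$ on $S^2$ in terms of their index, and we show that the dependence on the index is optimal. A stationary point $X$ of index $k$ satisfies
\begin{equation}\label{law}
E(X)-\min E\le Q(N+k^2),\qquad \sup_{D}\big|\#(X\cap D)-N\sigma(D)\big|\le Q(\sqrt N+k),
\end{equation}
where $Q$ is an absolute constant, $\sigma$ is the normalized area and $D$ ranges over spherical caps (Theorem \ref{main}). For $Q_1\sqrt N\le k\le N/3$, with $Q_1$ a large absolute constant, both orders are attained by a saddle point of index exactly $k$ (Theorem \ref{sharp}). We are not aware of an earlier estimate of this kind for particles on a sphere. The main difficulty is that a saddle point may contain dense chains of particles and large holes. We show that only $O(k)$ particles can be irregular, and that they can produce a strong field only on an area $O(k/N)$. The proofs use the logarithmic kernel in an essential way and do not cover the kernel $1/|x-y|$.

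Section 2 formulates the problem. Section 3 converts the index bound into estimates on the positions of the particles. Section 4 proves \eqref{law} and derives a bound on energy barriers. Section 5 constructs the extremal saddle points, and Section 6 lists the questions that remain.

\section{Problem formulation and smeared potential}

For $N\ge2$ let $\mathcal X$ be the set of $N$-tuples $X=(x_1,\dots,x_N)$ of distinct points of $S^2\subset\mathbb R^3$, and define
\[
E(X)=-\sum_{i<j}\log|x_i-x_j|,\qquad E_{\min}=\min_{\mathcal X}E.
\]
The index of a stationary point is the number of negative eigenvalues of its Riemannian Hessian. Zero eigenvalues, including those caused by rotations, are allowed and are not counted. The letters $Q$ and $q$ stand for large and small positive absolute constants, which may change from line to line. Norms $\|\cdot\|_p$ and integrals without a stated measure refer to the area measure $4\pi\sigma$.

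In a stereographic coordinate $z$, which can be centered at any point of $S^2$, we have
\[
|x-x'|=\frac{2|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}},\qquad \sigma(\{|z|<t\})=\frac{t^2}{1+t^2}.
\]
Up to a constant, $E=-\sum_{i<j}\log|z_i-z_j|+\frac{N-1}2\sum_i\log(1+|z_i|^2)$, where a point at infinity is omitted from the sums. A stationary point therefore satisfies
\begin{equation}\label{eq}
\sum_{j\ne i}\frac1{z_i-z_j}=\frac{(N-1)\bar z_i}{1+|z_i|^2},
\end{equation}
and its Hessian is the real quadratic form
\begin{equation}\label{hess}
H(\xi)=\re\sum_{i,j}B_{ij}\xi_i\xi_j+(N-1)\sum_i\frac{|\xi_i|^2}{(1+|z_i|^2)^2},
\end{equation}
where
\[
B_{ij}=-\frac1{(z_i-z_j)^2}\quad(i\ne j),\qquad
B_{ii}=\sum_{j\ne i}\frac1{(z_i-z_j)^2}-\frac{(N-1)\bar z_i^2}{(1+|z_i|^2)^2}.
\]
Since $H(\xi)+H(\ii\xi)>0$ for $\xi\neq0$, the index never exceeds $N$.

We measure the energy by the standard device of smearing the charges, see \cite{Ser}. Let $\kappa=\frac12-\log2$ and $G(x,y)=-\log|x-y|-\kappa$. Then $G(\cdot,y)$ has mean zero and $-\Delta G(\cdot,y)=2\pi(\delta_y-\sigma)$. We write $G\mu=\int G(\cdot,y)\,d\mu(y)$, so that $\|\nabla G\mu\|_2^2=2\pi\iint G\,d\mu\,d\mu$. Let $\sigma_{x,t}$ be the uniform probability measure on the cap $D(x,t)=\{y\in S^2:|y-x|<t\}$, which has area $\pi t^2$. Integrating the radial Poisson equation gives
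\begin{equation}\label{newton}
G(\cdot,x)-G\sigma_{x,t}=f_t(|\cdot-x|)-c_t,\qquad
f_t(d)=\int_{\min\{d,t\}}^t\frac{1-s^2/t^2}{1-s^2/4}\,\frac{ds}s .
\end{equation}
Here $0\le f_t(d)\le\log_+(t/d)\le f_t(d)+\frac12$, and $c_t\le Qt^2$ is the mean of $f_t(|\cdot-x|)$. It follows that
\begin{align}
\iint G\,d\sigma_{x,s}\,d\sigma_{y,t}&=-\log\max\{|x-y|,s,t\}+O(1),\label{pair1}\\
\iint G\,d\sigma_{x,s}\,d\sigma_{y,t}&\le G(x,y)+c_s+c_t,\label{pair2}
\end{align}
with equality in \eqref{pair2} when the two caps are disjoint. From now on we set
\[
r=\frac1{100\sqrt N},\qquad h=\sum_{i=1}^NG\sigma_{x_i,r},\qquad e_N=\frac\kappa2N^2-\frac14N\log N.
\]

\section{Auxiliary estimates}

We first reduce the energy to the field $\nabla h$ and the contribution of close pairs.

\begin{lem}\label{split}
Every $X\in\mathcal X$ satisfies
\[
-QN\le E(X)-e_N-\frac{\|\nabla h\|_2^2}{4\pi}\le QN+\sum_{i<j,\ |x_i-x_j|<2r}\log\frac{Qr}{|x_i-x_j|}.
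\]
\end{lem}

\begin{proof}
Expand $\|\nabla h\|_2^2/2\pi=\sum_{i,j}\iint G\,d\sigma_{x_i,r}\,d\sigma_{x_j,r}$. By \eqref{pair1}, the diagonal terms sum to $\frac12N\log N+O(N)$. For the lower bound apply \eqref{pair2} to all other terms, and note that $N^2c_r\le QN$. For the upper bound use equality in \eqref{pair2} when $|x_i-x_j|\ge2r$, and use \eqref{pair1} otherwise.
\end{proof}

In the rest of this section and in Section 4, $X$ is a stationary point of index $k$. We count negative directions as follows. Suppose that $H=A_0+A_1$ on a real subspace of dimension $d$, where $A_0(\xi)\le-\Lambda|\xi|^2$ with $\Lambda>0$. The form $A_1$ has at most $\|A_1\|_F^2/\Lambda^2$ eigenvalues in $[\Lambda,\infty)$, where $\|\cdot\|_F$ is the Frobenius norm. On the span of its other eigenvectors $H$ is negative definite. Hence
\begin{equation}\label{count}
k\ge d-\|A_1\|_F^2/\Lambda^2 .
\end{equation}

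We call $x_i$ \emph{isolated} if $|x_i-x_j|\ge4r$ for all $j\ne i$. The next lemma has to treat clusters of any size and shape. Its key identity is a second-order form of the rank-one commutation relation of the Calogero--Moser system \cite{KKS}.

\begin{lem}\label{crowd}
At most $Qk$ points are not isolated.
\end{lem}

\begin{proof}
Fix a stereographic coordinate and put $\eta=1/(4\sqrt N)$. Consider a closed disc of radius $\eta$ and center $a$ that contains $n\ge2$ points. Let $B'$ be the corresponding $n\times n$ block of $B$, and let $Z=\operatorname{diag}(z_i-a)$. Whatever the diagonal of $B'$ is, we have
\begin{equation}\label{comm}
Z^2B'-2ZB'Z+B'Z^2=\big((z_i-z_j)^2B_{ij}\big)_{i,j}=I-\mathbf 1\mathbf 1^\top .
\end{equation}
All singular values of the right-hand side are at least $1$. Suppose that exactly $s$ singular values of $B'$ are at least $2N$. Then $B'=B_0+B_1$ with $\|B_0\|\le2N$ and $\operatorname{rank}B_1=s$. The contribution of $B_0$ to \eqref{comm} has norm at most $8N\eta^2=1/2$. The contribution of $B_1$ is therefore invertible. Its rank is at most $3s$, so $s\ge n/3$.

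The eigenvalues of the real form $\re\xi^\top B'\xi$ are the singular values of $B'$ and their negatives. By \eqref{hess}, $H(\xi)\le-N|\xi|^2$ on a real subspace of dimension at least $n/3$ consisting of vectors supported in the disc. We impose in addition
\begin{equation}\label{mom}
\sum_i\xi_i(z_i-a)^p=0,\qquad 0\le p<\lfloor n/12\rfloor ,
\end{equation}
which leaves a subspace $\mathcal V_a$ of dimension at least $n/6$.

Consider a second such disc, with $n'$ points and center $a'$, where $|a-a'|\ge8\eta$. By Cauchy's estimate on discs of radius $2\eta$, the coefficient of $(z-a)^p(z'-a')^{p'}$ in $(z-z')^{-2}$ has modulus at most $4|a-a'|^{-2}(2\eta)^{-p-p'}$. The functional in \eqref{mom} has norm at most $\sqrt n\,\eta^p$ for every $p\geq0$. Thus the block of $H$ that couples $\mathcal V_a$ with $\mathcal V_{a'}$ has Frobenius norm at most
\begin{equation}\label{cross}
Q|a-a'|^{-2}\sqrt{nn'}\;2^{-\lfloor n/12\rfloor-\lfloor n'/12\rfloor}\le Q|a-a'|^{-2}.
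\end{equation}

Let $L\ge8$ be an integer. Let $a$ range over the centers in one coset of $L\eta\mathbb Z^2$ in $\eta\mathbb Z^2$ whose discs contain $n_a\ge2$ points. The space $\bigoplus_a\mathcal V_a$ has dimension $d\ge\sum_an_a/6$, and there are at most $d$ summands. Take $A_0$ to be the block diagonal part of $H$ on this space. By \eqref{cross}, $\|A_1\|_F^2\le QdN^2/L^4$. For a large absolute constant $L$, \eqref{count} gives $k\ge d/2$, so $\sum_an_a\le12k$.

Any two points with $|z_i-z_j|\le\eta/4$ lie in a common disc centered on $\eta\mathbb Z^2$. Summing over the cosets, at most $12L^2k$ points belong to such a pair. Finally, $|z_i|\le1$ and $|x_i-x_j|<4r$ imply $|z_i-z_j|\le\eta/4$. Two coordinates with antipodal centers therefore account for all points that are not isolated.
\end{proof}

\begin{lem}\label{regular}
There are an absolute constant $K$ and a set $\cB\subset\{1,\dots,N\}$ with $|\cB|\le Qk$ such that, for every $i\notin\cB$, the point $x_i$ is isolated and
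\[
|\nabla h|\le K\sqrt N\quad\text{on }D(x_i,r).
\]
\end{lem}

\begin{proof}
Let $\mathcal I$ be the set of indices of isolated points. A packing argument gives, for every $1\le j\le N$,
\begin{equation}\label{pack}
\sum_{i\in\mathcal I\setminus\{j\}}|x_i-x_j|^{-p}\le QN^{p/2},\qquad p=3,4.
\end{equation}
We put three groups of indices into $\cB$. The first is the complement of $\mathcal I$, which is bounded by Lemma \ref{crowd}. The second consists of those $i\in\mathcal I$ with $\sum_{j\notin\mathcal I}|x_i-x_j|^{-3}>N^{3/2}$. Summing \eqref{pack} over $j\notin\mathcal I$ shows that there are at most $Qk$ of them.

For the third group, in each of two coordinates with antipodal centers we take
\[
T=\{i\in\mathcal I:\ |z_i|\le1,\ |B_{ii}|\ge(L+1)N\}.
\]
For $i\in T$ restrict $\xi_i$ to the real line on which $B_{ii}\xi_i^2=-|B_{ii}||\xi_i|^2$, and set the other components to zero. On this space the diagonal part of $H$ is at most $-LN|\xi|^2$. By \eqref{pack}, the off-diagonal part has squared Frobenius norm at most $QN^2|T|$. For a large absolute constant $L$, \eqref{count} gives $|T|\le2k$.

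Let $i\notin\cB$, and use the one of the two coordinates in which $|z_i|\le1$. The function $U_i=\sum_{j\ne i}G(\cdot,x_j)$ has zero gradient at $z_i$ by \eqref{eq}. Its second derivatives at $z_i$ are $O(N)$ because $i\notin T$. Its third derivatives on $D(x_i,r)$ are bounded by $QN+Q\sum_{j\ne i}|x_i-x_j|^{-3}\le QN^{3/2}$. Taylor's formula yields $|\nabla U_i|\le Q\sqrt N$ on this cap. By \eqref{newton}, the difference $\nabla h-\nabla U_i$ equals $\nabla G\sigma_{x_i,r}=O(1/r)$ there, which proves the lemma.
\end{proof}

The points indexed by $\cB$ may be very close to each other. We control their interaction by the stationarity condition, at the length scale
\[
R=\frac1{10}\sqrt{\frac kN}.
\]

\begin{lem}\label{virial}
If $k\ge1$, then for every $1\le i\le N$,
\[
\sum_{j\ne i}\log_+\frac R{|x_i-x_j|}\le Q\sqrt{k\big(k+\|\nabla h\|_2\big)} .
\]
\end{lem}

\begin{proof}
Center the coordinate at $x_i$, and note that $10r\le R\le1/10$. Let $J=\{j:|z_j|\le5R\}$. Lemma \ref{crowd} and a packing argument give $|J|\le Q(k+1+NR^2)\le Qk$.

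On the disc $|z|<4R$ the function $f(z)=\sum_{j\notin J}(z-z_j)^{-1}$ is holomorphic, and \eqref{newton} gives
\[
|f|\le Q|\nabla h|+Q\sum_{j\in J}|\nabla G\sigma_{x_j,r}|+QNR .
\]
The integral of the right-hand side over this disc is at most $QR(\|\nabla h\|_2+k)$. By the mean value property, $|f|\le Q(k+\|\nabla h\|_2)/R$ for $|z|\le3R$.

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $0<t\le R$ let $V(z)=\chi(|z|/R)\,z/\max\{|z|,t\}$. We multiply the equation \eqref{eq} for $z_j$ by $V(z_j)$ and sum over $j\in J$ to get
\[
\sum_{j<l,\ j,l\in J}\re\frac{V(z_j)-V(z_l)}{z_j-z_l}\le\frac{Qk(k+\|\nabla h\|_2)}R .
\]
On $|z|\le2R$ the map $tV$ is the projection onto the disc $|z|\le t$, so it is monotone. Thus a summand is nonnegative when both points lie in $|z|\le2R$, and it equals $1/t$ when both lie in $|z|\le t$. Every other summand is at least $-Q/R$. With $n(t)=\#\{j:|z_j|\le t\}$ we obtain
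\[
(n(t)-1)^2\le n(t)(n(t)-1)\le Qk(k+\|\nabla h\|_2)\,\frac tR .
\]
Since $|x_i-x_j|\ge\min\{|z_j|,1\}$, the sum in the lemma is at most $\int_0^R(n(t)-1)\,dt/t$, and the result follows.
\end{proof}

\section{Energy analysis for index-$k$ saddle points}

We now extend the bound on $\nabla h$ from the caps of Lemma \ref{regular} to the whole sphere.

\subsection{Quantification of $\nabla h$}

Let $\rho_b$ and $\rho_g$ be the densities with respect to $\sigma$ of $\sum_{i\in\cB}\sigma_{x_i,r}$ and $\sum_{i\notin\cB}\sigma_{x_i,r}$. Then $2\Delta h=N-\rho_g-\rho_b$ and $\rho_g\le QN$. Since $\rho_b$ may be much larger than $N$, we first spread it out to density $N$. This operation is known as partial balayage \cite{GR}.

Suppose $|\cB|<N$. The functional $\int|\nabla u|^2+(N-\rho_b)u$ is coercive on the nonnegative functions in $H^1(S^2)$, because $N-\rho_b$ has positive mean. Let $u$ be a minimizer and $\Omega=\{u>0\}$. By the regularity theory of the obstacle problem with bounded data \cite[Chapter IV]{KS}, we have $u\in W^{2,p}$ for all $p<\infty$ and
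\[
2\Delta u=(N-\rho_b)1_\Omega,\qquad \nabla u=0\ \text{ and }\ \rho_b\le N\ \text{ a.e. outside }\Omega .
\]
Every nonzero value of $\rho_b$ is at least $4/r^2>N$, so $\rho_b=0$ a.e. outside $\Omega$. Consequently $\tilde h=h-u$ satisfies
\begin{equation}\label{swept}
2\Delta\tilde h=N-\rho_g-N1_\Omega,\qquad \nabla\tilde h=\nabla h\ \text{ outside }\Omega,\qquad \sigma(\Omega)=|\cB|/N .
\end{equation}

\begin{lem}\label{trunc}
There is an absolute constant $\varepsilon_*>0$ such that, if $k\le\varepsilon_*N$, then $|\cB|\le N/2$ and the function $v=(|\nabla\tilde h|-2K\sqrt N)_+$ satisfies
\[
\|v\|_2+\|\nabla v\|_1\le Qk .
\]
\end{lem}

\begin{proof}
The first assertion follows from $|\cB|\le Qk$. Let $\cR_1,\cR_2,\cR_3$ be the components of $x\times\nabla$. These operators are skew-adjoint, commute with $\Delta$, and satisfy $\sum_a\cR_a^2=\Delta$. Put $\psi=(\cR_a\tilde h)_{a=1}^3$, so that $|\psi|=|\nabla\tilde h|$. For $\phi\in H^1(S^2;\mathbb R^3)$, we use \eqref{swept} and $\int\cR_a\phi_a=0$ to get
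\begin{equation}\label{weak}
\sum_a\int\nabla\psi_a\cdot\nabla\phi_a=\sum_a\int\Delta\tilde h\,\cR_a\phi_a
=-\frac12\sum_a\int(\rho_g+N1_\Omega)\,\cR_a\phi_a .
\end{equation}

We take $\phi=(1-K\sqrt N/|\psi|)_+\,\psi$. By Lemma \ref{regular}, $\phi$ vanishes on $\{\rho_g>0\}\setminus\Omega$, and hence $\nabla\phi=0$ a.e. on that set. The right-hand side of \eqref{weak} is therefore at most
\[
QN\int_\Omega|\nabla\phi|\le Q\sqrt{Nk}\,\|\nabla\phi\|_2 .
\]
The Jacobian of the map $\psi\mapsto\phi$ is symmetric with eigenvalues in $[0,1]$. These eigenvalues are at least $1/2$ on $A=\{|\psi|>2K\sqrt N\}$. So the left-hand side of \eqref{weak} dominates both $\|\nabla\phi\|_2^2$ and $\frac12\int_A|\nabla\psi|^2$, which gives
\begin{equation}\label{cacc}
\int_A|\nabla\psi|^2\le QNk .
\end{equation}

On $A\setminus\Omega$ we have $\rho_g=0$, so $\sum_a\cR_a\psi_a=\Delta\tilde h=N/2$ and $|\nabla\psi|\ge qN$ a.e. Thus \eqref{cacc} and \eqref{swept} imply $\sigma(A)\le Qk/N$. The Cauchy--Schwarz inequality now gives $\|\nabla v\|_1\le\int_A|\nabla\psi|\le Qk$. If $\varepsilon_*$ is small, $v$ vanishes on at least half of the sphere. The Sobolev inequality $\|v\|_2\le Q\|\nabla v\|_1$ for such functions finishes the proof.
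\end{proof}

\begin{thm}\label{field}
Let $S=\sum_{i\in\cB}\sum_{j\ne i}\log_+(R/|x_i-x_j|)$. Then
\[
\|\nabla h\|_2^2+S\le Q(N+k^2).
\]
\end{thm}

\begin{proof}
If $k=0$, then $\cB$ is empty, $u=0$, and Lemma \ref{trunc} gives the result. Let $k\ge1$. If $k>\varepsilon_*N$, we enlarge $\cB$ to $\{1,\dots,N\}$, which preserves $|\cB|\le Qk$ and does not decrease $S$. Lemma \ref{virial} gives
\begin{equation}\label{Sb}
S\le Qk^2+Qk^{3/2}\|\nabla h\|_2^{1/2}.
\end{equation}
The measure $\mu_R=\sum_{i\in\cB}\sigma_{x_i,R}$ has density $\rho_R\le4|\cB|/R^2\le QN$. By \eqref{pair1}, the function $g=\sum_{i\in\cB}G(\sigma_{x_i,r}-\sigma_{x_i,R})$ satisfies
\[
\|\nabla g\|_2^2\le Q\big(S+k^2+k\log(R/r)\big)\le Q(S+k^2).
\]

If $k>\varepsilon_*N$, then $h=g+G\mu_R$ and $\|\nabla G\mu_R\|_2\le QN\le Qk$.

If $k\le\varepsilon_*N$, then $h=\tilde h+u$, and $\|\nabla\tilde h\|_2\le Q(\sqrt N+k)$ by Lemma \ref{trunc}. The Sobolev inequality and two applications of the Cauchy--Schwarz inequality give $\|u\|_1\le Q\sigma(\Omega)\|\nabla u\|_2$. Hence
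\[
\|\nabla u\|_2^2\le\frac12\int u\rho_b=\frac12\int u\rho_R+\int\nabla u\cdot\nabla g\le\big(Qk+\|\nabla g\|_2\big)\|\nabla u\|_2 .
\]

In both cases $\|\nabla h\|_2^2\le Q(N+k^2+S)$. We insert \eqref{Sb} and absorb its last term by Young's inequality. This bounds $\|\nabla h\|_2^2$, and then \eqref{Sb} bounds $S$.
\end{proof}

\subsection{Energy estimate}

\begin{thm}\label{main}
There is an absolute constant $Q_0$ such that, for all $N\ge2$, every stationary point $X$ of index $k$ satisfies
\begin{equation}\label{mainE}
E(X)-E_{\min}\le Q_0(N+k^2).
\end{equation}
Moreover, for every spherical cap $D$ with perimeter $|\partial D|$,
\begin{equation}\label{mainD}
\big|\#(X\cap D)-N\sigma(D)\big|\le Q_0\big(1+\sqrt N\,|\partial D|+k\big).
\end{equation}
In particular, a cap that contains no point of $X$ has area at most $Q(1+k)/N$.
\end{thm}

\begin{proof}
If $|x_i-x_j|<2r$, then $i,j\in\cB$. The sum in Lemma \ref{split} is thus at most $S+Qk^2$, and Theorem \ref{field} gives $E(X)\le e_N+Q(N+k^2)$. Applying this to a minimizer, and using the lower bound of Lemma \ref{split}, we recover the known relation
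\begin{equation}\label{emin}
E_{\min}=e_N+O(N).
\end{equation}
This proves \eqref{mainE}.

The bound \eqref{mainD} is trivial if $k>\varepsilon_*N$, so let $k\le\varepsilon_*N$. By passing to the complement, we may assume that $D$ is at most a hemisphere. At most $Q(1+\sqrt N|\partial D|)$ of the disjoint caps $D(x_i,r)$ with $i\notin\cB$ meet $\partial D$. Up to this number and an error $O(k)$, the left-hand side of \eqref{mainD} equals
\[
\Big|\int_D(\rho_g+N1_\Omega-N)\,d\sigma\Big|
\le\frac1{2\pi}\int_{\partial D}|\nabla\tilde h|\,ds
\le Q\sqrt N\,|\partial D|+\int_{\partial D}v\,ds .
\]
If $t$ is the radius of $D$, the trace inequality and Lemma \ref{trunc} give
\[
\int_{\partial D}v\,ds\le Q\int_D\big(|\nabla v|+v/t\big)\le Q\big(\|\nabla v\|_1+\|v\|_2\big)\le Qk .
\]
This proves \eqref{mainD}. The last assertion follows from $|\partial D|\le Q\sigma(D)^{1/2}$.
\end{proof}

The estimate also limits the barriers between stationary points.

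\begin{cor}\label{top}
Let $k\geq0$, and let $a\ge E_{\min}+Q_0(N+k^2)$ be a regular value of $E$. Then $\mathcal X$ has the homotopy type of $\{E\le a\}$ with cells of dimension greater than $k$ attached. In particular, any two local minimizers are joined by a path on which $E\le E_{\min}+QN$.
\end{cor}

\begin{proof}
The sublevel sets of $E$ are compact. By \eqref{mainE}, the stationary points above the level $a$ form a compact set, and each has more than $k$ negative eigenvalues. Perturb $E$ near this set to a function whose stationary points above $a$ are nondegenerate. If the perturbation is small in $C^2$, their indices still exceed $k$, and the first claim follows from Morse theory \cite{Mil}. For the second claim take $k=1$. Since $\mathcal X$ is connected, so is $\{E\le a\}$, and this set contains all local minimizers by \eqref{mainE}.
\end{proof}

\section{Sharpness of the estimates}

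We construct a saddle point that consists of a ring of $m$ points inside a hole, with the other $M=N-m$ points spread over the rest of the sphere. We assume throughout that $m$ is large, $m\le N/2$ and $(m-1)^2\ge2N$. The radii $R_0$ of the hole and $R_1$ of the ring, in a stereographic coordinate, are defined by
\[
\frac{R_0^2}{1+R_0^2}=\frac mN,\qquad \frac{R_1^2}{1+R_1^2}=a:=\frac{m-1}{2(N-1)} .
\]
Then $R_0\le1$, $m\le NR_0^2\le2m$ and $1/4\le R_1^2/R_0^2\le1/2$.

Let $Y=(y_j)$ be the ring and $W=(w_l)$ the surrounding points. We call $W$ \emph{admissible} if its points are distinct and $0.9R_0\le|w_l|\le\infty$ for all $l$. Up to a constant, the energy is
\begin{equation}\label{dec}
E=E_{\rm in}(Y)+E_{\rm out}(W)+m\sum_j\re\varphi_W(y_j/R_1),
\end{equation}
where, with $o$ denoting the point $z=0$,
\begin{gather*}
E_{\rm in}(Y)=-\sum_{i<j}\log|y_i-y_j|+\frac{N-1}2\sum_j\log(1+|y_j|^2),\\
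E_{\rm out}(W)=\sum_{l<l'}G(w_l,w_{l'})+m\sum_lG(w_l,o),\qquad
\varphi_W(\zeta)=-\frac1m\sum_l\log\Big(1-\frac{R_1\zeta}{w_l}\Big).
\end{gather*}
For admissible $W$, the function $\varphi_W$ belongs to the space $\mathcal T$ of bounded holomorphic functions $\varphi=\sum_{p\ge1}\varphi_p\zeta^p$ on $|\zeta|<6/5$. We give $\mathcal T$ the supremum norm $\|\cdot\|$.

The plan is to solve for the ring by the implicit function theorem and then to minimize over $W$. The elliptic deformation of the ring is nearly degenerate, so we keep it as a parameter $c\in\mathbb C$ and treat it separately.

\subsection{The ring}

Write $y_j=R_1\zeta_j$, where $\zeta_j=\omega^je^{u_j}$ and $\omega=e^{2\pi\ii/m}$. Expand $u_j=\sum_p\hat u_p\omega^{jp}$ over $-m/2<p\le m/2$, and read other frequencies modulo $m$. As in the theory of vortex sheets \cite{DR}, we use the Wiener norms $\|u\|_{(s)}=\sum_p(1+|p|)^s|\hat u_p|$. Let $Y_0$ be the polygon $u=0$, and set
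\begin{gather*}
F(u,\varphi)=\frac{E_{\rm in}(Y)-E_{\rm in}(Y_0)}{m^2}+\frac1m\sum_j\re\varphi(\zeta_j),\\
\cU=\{u\in\mathbb C^m:\ \hat u_{-1}=\hat u_{-2}=0,\ \im\hat u_0=0\},\qquad \mathbf e=(\omega^{-2j})_j .
\end{gather*}

\begin{lem}\label{ring}
There is an absolute constant $\varepsilon_0>0$ such that, for $|c|+\|\varphi\|<\varepsilon_0$, the function $v\mapsto F(v+c\,\mathbf e,\varphi)$ on $\cU$ has a nondegenerate stationary point $v(c,\varphi)$ of index $m-5$. It depends smoothly on $(c,\varphi)$ and satisfies $\|v\|_{(1)}\le Q(|c|+\|\varphi\|)$. With $\varepsilon=|c|+\|\varphi\|+1/m$, the stationary value $\Phi(c,\varphi)$ satisfies
\begin{gather}
|\Phi|\le Q\varepsilon^2,\qquad \|D\Phi\|\le Q\varepsilon,\qquad \Phi(0,\varphi)\ge-Q\|\varphi\|^3-Q/m,\label{Phi1}\\
D^2\Phi[(\dot c,\dot\varphi),(\dot c,\dot\varphi)]\le4\re(\dot c\,\dot\varphi_2)+Q\|\dot\varphi\|^2+Q\varepsilon|\dot c|^2 .\label{Phi2}
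\end{gather}
\end{lem}

\begin{proof}
We first obtain bounds that are uniform in $m$ and $N$. Let $t_l=2\pi l/m$ for $-m/2<l\le m/2$, $l\ne0$. For the inner product $\frac1m\re\sum_ju_j\bar v_j$, the complex conjugate of $\nabla_uF$ has the components
\[
\frac1{2m}\sum_l\coth\frac{\ii t_l+u_{j+l}-u_j}2+\frac{N-1}m\,\frac{R_1^2e^{2\re u_j}}{1+R_1^2e^{2\re u_j}}-\frac{m-1}{2m}+\zeta_j\varphi'(\zeta_j).
\]
It vanishes at $(0,0)$. Since $\|\cdot\|_{(0)}$ is an algebra norm, the last three terms are power series with uniform bounds near $(0,0)$.

For the first term write $\coth\frac{\ii t+w}2=\sum_s\alpha_s(t)w^s$. For $0<|t|\le\pi$ we have $|\alpha_s(t)|\le(Q/|t|)^{s+1}$ and $\alpha_s(-t)=(-1)^{s+1}\alpha_s(t)$. The part of degree $s\geq1$ in $u$ sends the frequencies $p_1,\dots,p_s$ to $P=p_1+\dots+p_s$ with the multiplier
\[
\frac1{2m}\sum_l e^{\ii Pt_l/2}\,\alpha_s(t_l)\prod_{i=1}^s2\ii\sin\frac{p_it_l}2 .
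\]
The factor that follows the exponential is odd in $t_l$. Pairing $l$ with $-l$ thus replaces the exponential by $\ii\sin(Pt_l/2)$. The possible unpaired term $t_l=\pi$ contributes at most $Q^s\prod|p_i|$. With $p_*=\max|p_i|$, the remaining sum is bounded by
\[
Q^s\prod_i|p_i|\cdot\frac1m\sum_l\min\Big\{sp_*,\frac1{p_*t_l^2}\Big\}\le Q^s\prod_i|p_i| .
\]
Hence $\nabla_uF$ is real analytic from a fixed ball of $(\mathbb C^m,\|\cdot\|_{(1)})\times\mathcal T$ into $(\mathbb C^m,\|\cdot\|_{(0)})$, with uniformly bounded derivatives of each order.

Next we compute the Taylor polynomial $F_2$ of degree two at $(0,0)$. Its part in $u$ alone is the classical second variation of a vortex ring, cf.\ \cite{PD}. Put $u=\xi+\ii\eta$ with $\xi,\eta$ real, and let $\lambda_p=|p|(m-|p|)$ and $b=2(m-1)(1-a)$. The identity $\sum_l\sin^2(pt_l/2)/\sin^2(t_l/2)=\lambda_p$ gives
\begin{equation}\label{F2}
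F_2=\frac1{4m}\sum_p\Big[(b-\lambda_p)|\hat\xi_p|^2+\lambda_p|\hat\eta_p|^2\Big]+\re\sum_{p\ge1}p\,\varphi_p\hat u_{-p}+\re\sum_{m\mid p}\varphi_p .
\end{equation}
For $0<p<m/2$, the frequencies $\pm p$ contribute to the first sum the amount
\begin{equation}\label{mode}
\frac1{8m}\Big[b\big(|\hat u_p|^2+|\hat u_{-p}|^2\big)+2(b-2\lambda_p)\re(\hat u_p\hat u_{-p})\Big].
\end{equation}
We have $m\le b\le2m$, and $\lambda_p-b\ge\lambda_p/4\ge|p|m/8$ for $|p|\ge3$. So the Hessian on $\cU$ is negative on the $m-5$ modes of $\xi$ with $|p|\ge3$. It is positive on the corresponding modes of $\eta$ and on $\re\hat u_0$, $\hat u_1$, $\hat u_2$. Its inverse is uniformly bounded from $\|\cdot\|_{(0)}$ to $\|\cdot\|_{(1)}$. The implicit function theorem now gives $v(c,\varphi)$ on a fixed ball, together with uniform bounds for the derivatives of $\Phi$ up to order three. The Hessian on $\cU$ stays invertible on this ball, so its index remains $m-5$.

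The Taylor polynomial of $\Phi$ of degree two is the stationary value of $F_2$. Since $|\varphi_p|\le(5/6)^p\|\varphi\|$, discarding the $\varphi_p$ with $p\ge m/2$ changes its linear and quadratic parts by $O(1/m)$ in norm. Eliminating $\hat u_p$ from \eqref{mode} leaves $-\gamma_p|\hat u_{-p}|^2$, where $\gamma_p=\lambda_p(\lambda_p-b)/(2mb)$. Up to the error just mentioned, the Taylor polynomial is therefore
\[
2\re(c\,\varphi_2)-\gamma_2|c|^2+\sum_{3\le p<m/2}\frac{p^2|\varphi_p|^2}{4\gamma_p}.
\]
Here $\gamma_p\ge qp^2$ for $p\ge3$, and $\gamma_2\ge0$ because $\lambda_2-b=(m-1)^2/(N-1)-2$. Taylor's formula gives \eqref{Phi1} and \eqref{Phi2}.
\end{proof}

\subsection{The surrounding points}

Define $e(W)=m^{-2}(E_{\rm out}(W)-\min E_{\rm out})$, where the minimum is over admissible $W$. We couple $c$ to a deformation of $W$. Fix a smooth function $0\le\chi\le1$ that is supported in $(2,5)$ and equals $1$ on $[3,4]$, and let
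\[
\Psi_c(w)=w+\theta\,\bar c\;\chi(|w|/R_0)\,w^3/R_0^2,\qquad |c|\le1 .
\]
For small $\theta>0$ this is a diffeomorphism of the sphere that preserves admissibility. Below, dots denote derivatives with respect to $c$ in a fixed direction $\dot c$ with $|\dot c|=1$.

\begin{lem}\label{bath}
Let $\theta$ and $\delta$ be below suitable absolute constants, with $\delta\ge N/m^2$. Let $W$ be admissible with $e(W)\le\delta$. Then at most $Qm$ points of $W$ lie in $|w|\le8R_0$, and $\|\varphi_W\|\le Q\sqrt\delta$. For $|c|\le1$, the functions $\varphi=\varphi_{\Psi_cW}$ and $e=e(\Psi_cW)$ satisfy
\[
\|\dot\varphi\|+\|\ddot\varphi\|\le Q\theta,\qquad \re(\dot c\,\dot\varphi_2)\le-q\theta,\qquad |\ddot e|\le Q\theta^2,\qquad \big|\dot e|_{c=0}\big|\le Q\sqrt\delta .
\]
The constants do not depend on $\theta$ or $\delta$.
\end{lem}

\begin{proof}
Let $\nu$ be the restriction of $N\sigma$ to $\{|w|\ge R_0\}$, which has mass $M$, and let $\mu=\sum_l\sigma_{w_l,r}$. By \eqref{newton}, the function $G\nu+mG(\cdot,o)$ equals a constant $U_0$ on the support of $\nu$ and is at least $U_0$ elsewhere. Also by \eqref{newton}, $\int G\nu\,d\sigma_{w,r}=G\nu(w)+O(1)$. Expanding the square as in Lemma \ref{split}, we get
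\[
\frac{\|\nabla G(\mu-\nu)\|_2^2}{4\pi}\le E_{\rm out}(W)-E_*+QN,\qquad
E_*=MU_0-\frac12\iint G\,d\nu\,d\nu-\frac M4\log N .
\]
Cut the support of $\nu$ along parallels and then along meridians, as in \cite{RSZ}, into $M$ cells of unit mass and diameter at most $QN^{-1/2}$. Choose one point uniformly and independently in each cell. Since $G\ge\frac12\log N-Q$ within a cell, the expectation of $E_{\rm out}$ is at most $E_*+QN$. Therefore
\begin{equation}\label{close}
\|\nabla G(\mu-\nu)\|_2\le Qm\sqrt\delta .
\end{equation}
Testing $\mu-\nu$ against a cutoff function at the scale $R_0$ shows that at most $Qm$ points lie in $|w|\le8R_0$.

Suppose that $f$ is bounded by $Q$, has Lipschitz constant $Q/R_0$ on $|w|\le8R_0$, and is harmonic on $7R_0<|w|\le\infty$. Then $\|\nabla f\|_2\le Q$. Replacing $f(w_l)$ by $\int f\,d\sigma_{w_l,r}$ causes an error $O(r/R_0)=O(m^{-1/2})$ if $|w_l|\le8R_0$, and no error otherwise. As $\delta\ge1/m$, \eqref{close} yields
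\begin{equation}\label{test}
\Big|\sum_lf(w_l)-\int f\,d\nu\Big|\le Qm\sqrt\delta .
\end{equation}

First take $f(w)=\log(1-R_1\zeta/w)$, with a Lipschitz extension to $|w|<0.9R_0$. Its $\nu$-integral vanishes by rotational symmetry, so $\|\varphi_W\|\le Q\sqrt\delta$. The bounds on $\dot\varphi$ and $\ddot\varphi$ hold because only $O(m)$ points move, each with speed $O(\theta R_0)$.

Next take $f=\chi(|w|/R_0)$, which gives $\sum_l\chi(|w_l|/R_0)\ge qm$ for small $\delta$. From $\varphi_2=\frac{R_1^2}{2m}\sum_l\Psi_c(w_l)^{-2}$ we obtain
\[
\dot c\,\dot\varphi_2=-\frac{\theta R_1^2}{mR_0^2}\sum_l\chi(|w_l|/R_0)\Big(\frac{w_l}{\Psi_c(w_l)}\Big)^3 .
\]
The last factor is $1+O(\theta)$, so the real part is at most $-q\theta$.

To bound $\ddot e$, put $\tilde w_l=\Psi_c(w_l)$ and let $V_l$ be its velocity. Since $N\le2m/R_0^2$, we have
\[
m^2\ddot e=\re\sum_{l<l'}\frac{(V_l-V_{l'})^2}{(\tilde w_l-\tilde w_{l'})^2}+O\Big(\frac m{R_0^2}\sum_l|V_l|^2\Big).
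\]
The last term is $O(\theta^2m^2)$. So is the sum over the pairs in $|w|\le7R_0$, as each quotient is $O(\theta^2)$. The remaining pairs contribute $\re\sum_lV_l^2\sum_{|w_{l'}|>7R_0}(\tilde w_l-w_{l'})^{-2}$. We apply \eqref{test} to $R_0^2(\tilde w_l-w)^{-2}$ multiplied by a radial cutoff that vanishes for $|w|\le6R_0$ and equals $1$ for $|w|\ge7R_0$. This function has zero $\nu$-integral. Hence the inner sum is $O(m/R_0^2)$, and $|\ddot e|\le Q\theta^2$.

Finally, $e(\Psi_cW)\ge0$ and $e(W)\le\delta$. Taylor's formula with $|c|=\sqrt\delta$ then gives the bound on $\dot e$ at $c=0$.
\end{proof}

\subsection{Construction of the saddle point}

\begin{thm}\label{sharp}
There are absolute constants $Q_1,q_1>0$ such that, for all integers $N\geq 2$ and $k$ with $Q_1\sqrt N\le k\le N/3$, the energy $E$ has a stationary point $X$ of index exactly $k$ with
\[
E(X)-E_{\min}\ge q_1k^2 .
\]
Moreover, some cap $D$ with $N\sigma(D)\ge k/8$ contains no point of $X$.
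\end{thm}

\begin{proof}
Let $m=k+3$. The standing assumptions of this section hold if $Q_1$ is large. Consider
\[
\cG(c,W)=e(\Psi_cW)+\Phi(c,\varphi_{\Psi_cW}).
\]
We maximize in $c$ and then minimize in $W$. The constants are fixed in the order $\theta$, $\delta$, $Q_1$.

\emph{Maximization in $c$.} Let $W$ and $\delta$ be as in Lemma \ref{bath}. By that lemma, \eqref{Phi1} and \eqref{Phi2}, we have for small $|c|$
\[
\ddot\cG\le-q\theta+Q\theta^2+Q(|c|+\sqrt\delta),\qquad |\dot\cG(0,W)|\le Q\sqrt\delta .
\]
Fix $\theta$ so that $Q\theta^2\le q\theta/2$. There is then an absolute constant $c_0>0$ such that $\ddot\cG\le-q$ on $|c|\le c_0$ for all sufficiently small $\delta$. For such $\delta$, the function $\cG(\cdot,W)$ has a unique maximizer $c(W)$ on this disc. It is interior, depends smoothly on $W$, and satisfies $|c(W)|\le Q\sqrt\delta$. The value $\Gamma(W)=\cG(c(W),W)$ lies between $\cG(0,W)$ and $\cG(0,W)+Q\delta$. So \eqref{Phi1} gives
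\begin{equation}\label{Gam}
e(W)-Q\delta^{3/2}-Q/m\le\Gamma(W)\le Q\delta .
\end{equation}

\emph{Minimization in $W$.} Let $W$ minimize $\Gamma$ over the compact set of admissible configurations with $e\le\delta$. We show that $W$ is an interior point if $\delta$ is a small constant and $Q_1$ is large.

Apply \eqref{Gam} to a minimizer of $e$, with $N/m^2$ in place of $\delta$. This gives $\Gamma(W)\le QN/m^2\le Q/Q_1^2<\delta/4$. On the other hand, \eqref{Gam} gives $\Gamma\ge\delta/2$ wherever $e=\delta$. Hence $e(W)<\delta$.

Suppose that $|w_1|=0.9R_0$. As a function of $w=w_1$, and up to a constant, $E_{\rm out}$ equals
\[
-\sum_{l\ge2}\log|1-w/w_l|+U(|w|),\qquad U(t)=-m\log t+\frac{N-1}2\log(1+t^2).
\]
The first term is superharmonic on $|w|\le R_0$. So at some point $w_1'$ with $|w_1'|=R_0$ it is no larger than at $w_1$. Since $R_0\le1$, we also have
\[
U(0.9R_0)-U(R_0)\ge m\int_{0.9}^1\Big(1-\frac{2s^2}{1+s^2}\Big)\frac{ds}s\ge qm .
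\]
Replacing $w_1$ by $w_1'$ thus gives an admissible $W'$ with $e(W')\le e(W)-q/m$.

Put $c=c(W')$. The map $\Psi_c$ fixes $w_1$ and $w_1'$. It moves $O(m)$ points by $O(|c|R_0)$, and these points are at distance at least $R_0$ from $w_1$ and $w_1'$. So the replacement changes $e(\Psi_cW)-e(W)$ by at most $Q|c|/m$. It changes $\varphi_{\Psi_cW}$ by at most $Q/m$, and hence changes $\Phi$ by at most $Q\sqrt\delta/m$. For small $\delta$ we obtain the contradiction
\[
\Gamma(W')=\cG(c,W')\le\cG(c,W)-\frac{q-Q\sqrt\delta}m<\Gamma(W).
\]
Thus $W$ is an interior minimizer of $\Gamma$.

\emph{Stationarity and index.} Let $\Sigma$ be the submanifold of configurations with $u$ small, $\hat u_{-1}=0$ and $\im\hat u_0=0$. We use $(v,c,W)$ as coordinates on $\Sigma$, with ring $u=v+c\,\mathbf e$ and surrounding points $\Psi_cW$. By \eqref{dec}, the function $\Gamma$ arises from $m^{-2}E|_\Sigma$, up to a constant, by eliminating first $v$ and then $c$. These variables are eliminated at nondegenerate stationary points of indices $m-5$ and $2$. The minimizer $W$ therefore gives a stationary point $X$ of $E|_\Sigma$. The index is additive under Schur complements, so it equals $(m-5)+2+0=k$.

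An infinitesimal rotation has the form $\ii\alpha z+R_1\beta+R_1\bar\beta z^2$ with $\alpha\in\mathbb R$ and $\beta\in\mathbb C$. It changes $u_j$ at the rate
\[
\ii\alpha+\beta\omega^{-j}e^{-u_j}+R_1^2\bar\beta\omega^je^{u_j}.
\]
The induced map from $(\alpha,\beta)$ to the rate of change of $(\im\hat u_0,\hat u_{-1})$ is the identity up to $O(\|u\|_{(0)})=O(\sqrt\delta)$. So the tangent space of the rotation orbit is complementary to that of $\Sigma$. Since $E$ is invariant under rotations, $X$ is stationary on $\mathcal X$ and the orbit directions lie in the kernel of its Hessian. Its index on $\mathcal X$ is therefore $k$.

\emph{Energy.} The cap $D=\{|z|<R_1/2\}$ contains no point of $X$, and $N\sigma(D)\ge Na/4\ge k/8$. Take a cutoff $f\geq0$ that equals $1$ for $|z|\le R_1/4$, vanishes for $|z|\ge R_1/3$, and has $\|\nabla f\|_2\le Q$. Its support meets none of the caps $D(x_i,r)$. Hence
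\[
qk\le2\pi N\int f\,d\sigma=-\int\nabla f\cdot\nabla h\le Q\|\nabla h\|_2 .
\]
Lemma \ref{split} and \eqref{emin} give $E(X)-E_{\min}\ge qk^2-QN$, which is at least $q_1k^2$ for large $Q_1$.
\end{proof}

\begin{cor}\label{thresh}
Let $(k_N)$ be a sequence of nonnegative integers. Among the stationary points with $N$ particles and index at most $k_N$, let $\mathcal E_N$ be the supremum of $E(X)-E_{\min}$. Let $\mathcal D_N$ be the supremum of $|\#(X\cap D)/N-\sigma(D)|$ over these points and all caps $D$. Then, as $N\to\infty$,
\begin{gather*}
\mathcal E_N=O(N)\iff k_N=O(\sqrt N),\\
\mathcal E_N=o(N^2)\iff\mathcal D_N\to0\iff k_N=o(N).
\end{gather*}
\end{cor}

\begin{proof}
The conditions on $k_N$ are sufficient by Theorem \ref{main}. If one of them fails, apply Theorem \ref{sharp} with $k=\min\{k_N,\lfloor N/3\rfloor\}$ along a suitable subsequence.
\end{proof}

\section{Concluding remarks}

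For the logarithmic energy on $S^2$, with $N$ large and $Q_1\sqrt N\le k\le N$, the stationary points of index at most $k$ reach a height of exact order $k^2$ above the minimum. The upper bound does not depend on how a stationary point was found. It applies to any stationary limit of the constrained saddle dynamics, or of a discretization of it, at which the Hessian is nonnegative on the orthogonal complement of the $k$ directional vectors. To find in this way an equilibrium whose density is nonuniform on the macroscopic scale, a search must carry a number of vectors proportional to $N$.

Two questions remain. First, for $k$ below a large multiple of $\sqrt N$, we have not shown that the term $N$ in \eqref{mainE} is attained. Second, the identity \eqref{comm} and the local equation \eqref{weak} are special to the logarithmic kernel. The corresponding law for the kernel $1/|x-y|$ of the classical Thomson problem requires a different argument.

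\end{document}
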